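# Task Allocation for Arbitrary Streaming Topologies with Uniform Transfer Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream processing platform must decide which tasks share a machine. Sharing slows the tasks down, while separating them sends data over the network. Eidenbenz and Locher formalized this trade-off as minimizing the cost of the most expensive path in a task graph. Their approximation algorithm requires a series-parallel-decomposable graph, identical machines, and communication that is dominated by computation.

We remove these three requirements for instances in which all edges have the same transfer cost, however large. For every directed acyclic graph with $n$ tasks and any number of machines of arbitrary speeds, we give a randomized $O(\log^{3/2} n)$-approximation. The ratio is constant for series-parallel-decomposable graphs and for graphs that exclude a fixed minor. With unrestricted transfer costs, in contrast, a polylogarithmic ratio is NP-hard to achieve even on series-parallel-decomposable graphs. Our main tool is a partitioning theorem that bounds the number of cut edges on all paths at once. It also gives an $O(\log^{3/2} n)$-approximation for makespan scheduling on identical machines with precedence constraints and a uniform communication delay, where the best previous bound we know of is of order $\log^2 n$ in the worst case.

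## I. Introduction

A stream processing application is a directed acyclic graph of tasks that run continuously on a cluster. A data item is delayed in two ways on its path through the graph. It is processed more slowly on a machine that hosts many tasks, and it waits whenever it moves to another machine. An allocation must balance these effects on every path, and there may be exponentially many paths.

Eidenbenz and Locher [1] gave a formal model of this problem and proved it NP-hard. For $n$ tasks and $c$ identical resources, they obtained an $O(n^{O(1/c)})$-approximation on series-parallel-decomposable (SPD) graphs, assuming that communication changes the cost of any allocation by at most a constant factor. This assumption allows an algorithm to ignore the network. Without it, they showed that several greedy strategies are no better than the trivial ratio $O(n)$. They left open how to treat large transfer costs, non-uniform resources, and arbitrary topologies.

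In this paper, we treat large transfer costs, different speeds, and arbitrary topologies together. We assume that every network hop has the same cost. This cost may be arbitrarily large, as when light tasks exchange small messages whose delay is mostly the fixed latency of the network. Our algorithm achieves the following ratios for any number of resources of any speeds.

| Topology | Ratio for uniform transfer costs |
|---|---|
| Any directed acyclic graph | $O(\log^{3/2} n)$, randomized |
| SPD | $O(1)$ |
| Excluding a fixed minor (e.g., planar) | $O(1)$ |

The logarithmic factor applies only to communication. The processing cost is within a constant factor on every topology. The bounds also hold if the transfer costs vary by a constant factor.

Two lower bounds complement the algorithm. With unrestricted transfer costs, a ratio of $2^{\log^{1-\varepsilon} n}$ is NP-hard to achieve even for SPD graphs and two resources. With uniform costs, a hypothesis of Bazzi and Norouzi-Fard [4] makes every constant ratio NP-hard on general graphs.

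The core of the algorithm is a partitioning theorem for directed acyclic graphs that carry a metric. It also applies to two older problems, with the ratios in the table: scheduling on identical machines with a uniform communication delay, and delay-minimizing circuit clustering without replication. For the former, this improves on the bound of Davies et al. [2], which is of order $\log^2 n$ when the delay and the number of machines grow polynomially with $n$.

Section II defines the model and proves the lower bounds. Section III develops the algorithm and its two further applications. Section IV discusses earlier work, and Section V lists what remains open.

## II. Model

We recall the model of [1], add resource speeds, and then examine which guarantees are possible. Logarithms are binary, $n\ge2$, and paths are directed unless stated otherwise.

### A. Task Allocation

The input consists of a directed acyclic graph $G=(V,E)$ with $n$ tasks, task weights $w(v)>0$, transfer costs $b(e)\ge0$, and a set $\mathcal R$ of $c$ resources with speeds $\sigma(R)>0$. In [1], all speeds equal 1.

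An *allocation* is a map $r:V\to\mathcal R$. The *load* $n(R)$ is the number of tasks on $R$, and the *slowdown* of $R$ is $n(R)/\sigma(R)$. The *processing cost* of a task $v$ is $w(v)$ times the slowdown of $r(v)$. An edge $(u,v)$ is a *hop* if $r(u)\ne r(v)$. The cost of a path is the sum of the processing costs of its tasks and the transfer costs of its hops. The *streaming cost* $d(r)$ is the largest cost of a path.

**Problem II.1 (Task Allocation).** Find an allocation $r$ that minimizes $d(r)$.

Let $\hat d(r)$ be the streaming cost when all transfer costs are set to zero, and let $h(r)$ be the largest number of hops on a path.

**Definition II.2.** An instance is *$\kappa$-uniform* if there is a $\beta\ge0$ such that every allocation $r$ satisfies
$$\tfrac12\big(\hat d(r)+\beta h(r)\big)\le d(r)\le\kappa\big(\hat d(r)+\beta h(r)\big).$$

If $b(e)=\beta$ for all edges, the instance is 1-uniform. More generally, it is $\kappa$-uniform if every edge satisfies
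$$\beta\le b(u,v)\le\kappa\beta+(\kappa-1)\,w(u)/\max_R\sigma(R).$$
This covers a fixed latency plus a data-dependent term comparable to the work of the sender. The *computationally constrained* instances of [1] are the case $\beta=0$, $\kappa=O(1)$. Our algorithm does not need to know $\beta$ or $\kappa$.

### B. Restricted Topologies

A graph is *SPD* if it is a single node, the disjoint union of two SPD graphs, or the serial composition of two SPD graphs $G_1$ and $G_2$. The serial composition adds an edge from each sink of $G_1$ to each source of $G_2$.

We say that $G$ is *$K_q$-minor-free* if its underlying undirected graph is. For suitable $q$, this includes planar graphs and graphs of bounded treewidth. SPD graphs include all complete bipartite graphs, so they need separate treatment.

### C. General Bounds

We first show that some assumption on the transfer costs is necessary, even for the graphs studied in [1].

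**Theorem II.3.** For every fixed $\varepsilon\in(0,1)$, task allocation with unrestricted transfer costs is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$, even for SPD graphs and two identical resources.

*Proof.* In the label cut problem, we are given a connected undirected graph on a vertex set $X$, two terminals $a,a'$, and a label from $\{1,\dots,m\}$ on each edge. We seek the fewest labels whose edges separate $a$ from $a'$. For every fixed $\varepsilon\in(0,1)$, this is NP-hard to approximate within $2^{\log^{1-\varepsilon}I}$, where $I$ is the input length [3].

Create layers $0,\dots,m$, where layer $i$ contains a task $(x,i)$ for each $x\in X$. Let $n_0=(m+1)|X|$, and add $mn_0$ *ballast* tasks to layer 0. Compose the layers serially, which gives an SPD graph. The transfer costs are as follows:

- The edges from $(x,i-1)$ to $(x,i)$, and those from the ballast to $(a',1)$, cost $m$.
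- The edge from $(x,i-1)$ to $(x',i)$, $x\neq x'$, costs 1 if $xx'$ is an edge with label $i$.
- All other edges cost 0.

Task $(a,0)$ has weight $1/n_0$, and all other tasks have weight $1/n^2$.

Suppose that removing $k\ge1$ labels separates the terminals. Put all copies of the vertices in the component of $a$ on one resource, and everything else on the other. A path pays at most $k$ for hops, at most 1 for $(a,0)$, and at most 1 for its other tasks. Hence the optimum is at most $3k$.

Conversely, any allocation $r$ yields a label cut of size at most $2d(r)$. If $d(r)\ge m$, take all labels. Otherwise, no edge of cost $m$ is a hop, and $(a,0)$ is not collocated with the ballast. Thus $r$ induces a bipartition of $X$ that separates the terminals. Let $K$ be the set of labels crossing it. For each $i\in K$, there is a hop of cost 1 between layers $i-1$ and $i$. Consecutive layers are completely connected, so one path collects such a hop for all odd $i\in K$, and another does so for all even $i\in K$. Hence $|K|\le2d(r)$.

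The reduction has polynomial size and loses a factor of 6. Applying the hardness of label cut with $\varepsilon/2$ proves the claim. ∎

Our second bound is conditional. It uses the following special case of the $k$-partite hypothesis of Bazzi and Norouzi-Fard [4].

**Hypothesis II.4.** Fix any $D\ge2$ and $\delta>0$. Consider graphs with $D$ layers of $N$ nodes each, in which every edge leads from one layer to the next. It is NP-hard to distinguish between the following cases.

- *Yes:* Some node set is closed under successors and contains between $N/3$ and $2N/3$ nodes of each layer.
- *No:* Any two sets of at least $\delta N$ nodes in consecutive layers are joined by an edge.

**Theorem II.5.** Under Hypothesis II.4, task allocation is NP-hard to approximate within any constant, even with equal speeds, equal task weights, and equal transfer costs.

*Proof.* Fix $D$, and let $j=\lceil\log_{3/2}(4D^3)\rceil$ and $\delta=1/(8j)$. The tasks are the $j$-tuples of nodes from a common layer, so $n=DN^j$. Two tuples are joined if they are joined in every coordinate. Use $2^j$ resources of speed 1, transfer cost 1, and task weight $(3/2)^j/(Dn)$.

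In the yes case, allocate each tuple according to which of its coordinates lie in the closed set. All loads are at most $(2/3)^jn$, and a path has at most $j$ hops. The cost is at most $j+1$.

In the no case, any two sets of tuples of density at least $j\delta$ in consecutive layers are joined by an edge. This follows by induction on $j$. In each set, at least a $\delta$ fraction of the first coordinates have a fiber of density at least $(j-1)\delta$. Two such first coordinates are adjacent, and the induction applies to their fibers.

If some load exceeds $N^j/4$, a single task costs at least $(3/2)^j/(4D^2)\ge D$. Suppose that no load does. Let $B_i$ be the set of tasks in layer $i$ at which a path with $i-1$ hops ends. We claim that $B_i$ has density at least $3/4$, which is clear for $i=1$. Given the claim for $i$, greedily split the resources into two groups that each host a part of $B_i$ of density at least $1/4$. All but a $2j\delta=1/4$ fraction of the next layer has a predecessor in both parts, and therefore lies in $B_{i+1}$. So $B_D\ne\emptyset$, and the cost is at least $D-1$.

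The gap $(D-1)/(j+1)$ is unbounded in $D$. ∎

## III. Algorithm

A small example shows the difficulty. Take tasks $(x,i)$ with $1\le x\le\ell$ and $0\le i\le D$, where $\ell$ is much larger than $D$. Join $(x,i)$ to $(x',i+1)$ whenever $|x-x'|\le1$. Suppose that we want parts of about $D^2$ tasks.

A standard rounding would cut the $x$-axis into intervals of length $D$ with a random offset. Every fixed path then has at most one hop in expectation. Yet some path always zigzags along a boundary and has $D$ hops.

The remedy, known from stencil computations as diamond tiling [5], is to partition by $\lfloor(i+x)/D\rfloor$ and $\lfloor(i-x)/D\rfloor$. Both quantities are nondecreasing along edges, so every path has at most four hops.

A general topology has no such coordinates. We will compute a substitute for $i$ by a convex program and obtain substitutes for $x$ from its solution.

### A. Continuous Problem

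We first simplify the resources. Round all speeds down to powers of two, which increases $\hat d$ by a factor of at most 2. Let $L=\lceil\log n\rceil$. The *class* of a resource used by an allocation is $\lceil\log n(R)\rceil\in\{0,\dots,L\}$.

**Lemma III.1.** We can discard resources so that at most $2L+2$ distinct speeds remain and the following holds. For every allocation $r$, there is an allocation $r'$ to the remaining resources with $\hat d(r')\le3\hat d(r)$ and $h(r')\le h(r)$.

*Proof.* Assume $c>L+2$, as otherwise there is nothing to do. Let $\sigma_0$ be the speed of the $(L+2)$-th fastest resource, and discard all resources slower than $\sigma_0/2^L$. At most $L+1$ speeds exceed $\sigma_0$, and at most $L+1$ lie in $[\sigma_0/2^L,\sigma_0]$.

Among the $L+2$ fastest resources, either one is unused or two have the same class. In the second case, merge the two task sets on the faster resource. This at most triples the slowdown of any task and frees the other resource. Now move all tasks from discarded resources to the unused one. Their new slowdown is at most $2^L/\sigma_0$, which is less than before. We have only merged task sets, so no hop is created. ∎

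A *slot* is a pair $s=(R,k)$ with $0\le k\le L$. It stands for using $R$ in class $k$, and its slowdown is $p(s)=2^k/\sigma(R)$. A slot *dominates* another if its class is at least as large and its slowdown is at most as large.

A fractional solution could use one fast resource in many classes at once. To limit the effect of this, we guess the undominated slots of a good allocation. A *frame* is a set of slots $(R_1,k_1),\dots,(R_m,k_m)$ on distinct resources whose classes and slowdowns are both strictly increasing.

**Lemma III.2.** Up to permutations of resources of equal speed, there are $O(n^4)$ frames, and they can be listed in polynomial time. The slots used by any allocation include a frame such that every used slot is dominated by a slot of that frame.

*Proof.* Number the speeds in increasing order, and let $i_j\in\{1,\dots,2L+2\}$ be the number of $\sigma(R_j)$. Speeds are powers of two and slowdowns increase strictly, so
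$$i_{j+1}-i_j\le\max\Big\{0,\log\frac{\sigma(R_{j+1})}{\sigma(R_j)}\Big\}<k_{j+1}-k_j.$$
Hence both $k_j$ and $k_j-i_j$ increase strictly, and the two sequences are determined by their sets of values. These sets lie in ranges of sizes $L+1$ and $3L+2$. This leaves at most $2^{4L+3}=O(n^4)$ possibilities.

For the second claim, take the used slots that are maximal under domination, and keep one for each pair of class and slowdown. ∎

The following object relaxes the notion of a partition with few hops.

**Definition III.3.** A *clocked metric* with horizon $H\in\{0,1,2,\dots\}$ consists of a pseudometric $\rho:V\times V\to[0,1]$ and a *clock* $t:V\to[0,H]$. The matrix $(1-\rho(u,v))_{u,v}$ must be positive semidefinite, and
$$\rho(u,v)\le t(v)-t(u)\qquad\text{for all }(u,v)\in E.\tag{1}$$

By the triangle inequality, (1) holds whenever $v$ is reachable from $u$. Semidefiniteness means that $\rho(u,v)=\frac12\|x_u-x_v\|^2$ for some unit vectors $x_v$, so $\rho$ is of *negative type*. Every partition of $V$ induces such a pseudometric, equal to 0 within parts and 1 between them.

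Fix a frame $A$ and a horizon $H$. A slot is *admissible* if it belongs to $A$, or if its resource does not occur in $A$ and it is dominated by a slot of $A$. For each admissible slot $s$, we introduce a variable $z(s)\ge0$ for the extent to which $s$ is used, and variables $y(v,s)\ge0$ for the share of task $v$ in $s$. Write
$$\pi(v)=\sum_s p(s)\,y(v,s),\qquad Y_k(v)=\sum_{s\text{ of class}\le k}y(v,s).$$

**Problem III.4.** Minimize $T$ over $y$, $z$, and clocked metrics $(\rho,t)$ with horizon $H$, subject to
$$\sum_s y(v,s)=1,\qquad\sum_k z(R,k)\le1\qquad\text{for all }v,R,\tag{2}$$
$$\sum_v y(v,s)\le2^kz(s)\qquad\text{for all }s=(R,k),\tag{3}$$
$$\tfrac12\sum_s|y(u,s)-y(v,s)|\le\rho(u,v)\qquad\text{for all }u,v,\tag{4}$$
$$\sum_u\max\{0,\,Y_k(v)-\rho(u,v)\}\le2^k\qquad\text{for all }v,k,\tag{5}$$
$$\sum_{v\in P}w(v)\pi(v)\le T\qquad\text{for all paths }P.\tag{6}$$

Constraint (6) can be written with one longest-path variable per task. Problem III.4 is therefore a semidefinite program of polynomial size.

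**Lemma III.5.** For every allocation $r$, there is a frame for which Problem III.4 with $H=h(r)$ has a solution with $T\le2\hat d(r)$.

*Proof.* Take the frame from Lemma III.2, so that all used slots are admissible. Let $z$ and $y$ be the indicators of the used slots and of the allocation. Let $\rho$ be induced by the partition into resources, and let $t(v)$ be the largest number of hops on a path ending at $v$. Then (1)–(4) hold. The left side of (5) is $n(r(v))\le2^k$ if $r(v)$ has class at most $k$, and it is 0 otherwise. Finally, $\pi(v)$ is at most twice the slowdown of $r(v)$. ∎

We treat solutions of semidefinite programs as exact, which affects only constant factors. Indeed, the ellipsoid method can satisfy the linear constraints exactly while keeping all eigenvalues at least $-\eta$, where $\eta=1/n$. We then replace $\rho(u,v)$ by $(\rho(u,v)+\eta)/(1+\eta)$ for $u\ne v$, and add to $t(v)$ the product of $\eta$ and the position of $v$ in a topological order. This restores semidefiniteness, preserves all other constraints used in this paper, and raises the horizon by 1. For $H=0$, semidefiniteness will not be needed.

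### B. Partitioning with Few Hops on Every Path

The next theorem is the central step. Define
$$\alpha=\begin{cases}O(\log^{3/2}n)&\text{for arbitrary }G,\\ 8&\text{if }G\text{ is SPD},\\ O_q(1)&\text{if }G\text{ is }K_q\text{-minor-free}.\end{cases}\tag{7}$$

**Theorem III.6.** Given a clocked metric with horizon $H$, we can partition $V$ into *cells* and give each cell an integer *level* such that

1. any two tasks $u,v$ in a cell satisfy $\rho(u,v)\le1/4$ and $|t(u)-t(v)|\le1$;
2. every edge between different cells leads to a strictly higher level;
3. at most $\alpha H+1$ levels occur.

In particular, every path changes cells at most $\alpha H$ times. The construction takes expected polynomial time. For the two restricted classes, it is deterministic and does not use semidefiniteness.

We use two known results. The first is due to Arora, Lee, and Naor [6, Theorem 3.1] and builds on [7]. See [8, Section 4] for its use in polynomial time.

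**Fact III.7.** There are constants $C_0\ge1$ and $\gamma>0$ with the following property. For every pseudometric $\rho$ of negative type on $n$ points and every $\Delta>0$, one can sample in polynomial time a set $U$ such that, whenever $\rho(u,v)\ge\Delta$,
$$\Pr\Big[u\in U\text{ and }\rho(v,U)\ge\frac{\Delta}{C_0\sqrt{\log n}}\Big]\ge\gamma.$$

The second is the sparse cover theorem for minor-free graphs [9], [10].

**Fact III.8.** For every $q$, there are integers $a,m\ge1$ with the following property. Given a $K_q$-minor-free graph with nonnegative edge lengths and $\lambda>0$, one can compute in polynomial time a family of vertex sets of diameter at most $a\lambda$ such that every ball of radius $\lambda$ lies in one of the sets and every vertex lies in at most $m$ of them.

Edges of length zero are handled by contracting them, which preserves minor-freeness.

*Proof of Theorem III.6.* If $H=0$, then $\rho$ vanishes on each connected component of $G$, and the components serve as cells on a single level. Assume $H\ge1$.

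*Arbitrary graphs.* Let $\lambda=1/(4C_0\sqrt{\log n})$ and $J=\lceil3\ln n/\gamma\rceil$. Sample $U_1,\dots,U_J$ independently from Fact III.7 with $\Delta=1/4$. Put $f_j(v)=\rho(v,U_j)$, or $f_j=0$ if $U_j$ is empty. With probability at least $1-n^2(1-\gamma)^J\ge1/2$,
$$\rho(u,v)\ge\tfrac14\quad\Longrightarrow\quad|f_j(u)-f_j(v)|\ge\lambda\text{ for some }j.\tag{8}$$
We check (8) and resample until it holds. Each task now receives the $2J$ labels
$$g_j^\pm(v)=\Big\lfloor\frac{t(v)\pm f_j(v)}{\lambda}\Big\rfloor.$$
A cell consists of the tasks that agree in all labels, and its level is the sum of these labels.

If $u$ and $v$ share a cell, then $t+f_j$ and $t-f_j$ each differ by less than $\lambda$ between them. The same then holds for $t$ and for $f_j$. Together with (8), this gives property 1.

For an edge $(u,v)$, we have $|f_j(u)-f_j(v)|\le\rho(u,v)\le t(v)-t(u)$. So no label decreases along an edge. If the edge leaves a cell, some label increases, which gives property 2.

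Finally, $g_j^+(v)+g_j^-(v)$ lies in $(2t(v)/\lambda-2,\,2t(v)/\lambda]$. All levels thus lie in $(-2J,\,2JH/\lambda]$, and their number is at most $4JH/\lambda=O(H\log^{3/2}n)$.

*SPD graphs.* Give $v$ the level $\lfloor8t(v)\rfloor$. Let the cells be the connected components of the subgraphs induced by the levels. Properties 2 and 3 are immediate, as is the bound on the clock within a cell.

Consider the comparability graph of $G$, in which two tasks are adjacent if one is reachable from the other. In a serial composition, every task of $G_1$ reaches every task of $G_2$. The comparability graph is therefore built from single nodes by disjoint unions and complete joins. Neither operation creates an induced undirected path on four nodes, so every connected induced subgraph has diameter at most 2. A cell is such a subgraph. By (1), comparable tasks in a cell have distance less than $1/8$. Hence the cell has $\rho$-diameter at most $1/4$.

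*Minor-free graphs.* Give each edge $(u,v)$ the length $t(v)-t(u)$. By (1), the undirected shortest-path distance is at least $\rho$. Apply Fact III.8 with $\lambda=1/(4a)$, and call $i(v)=\lfloor t(v)/\lambda\rfloor$ the *window* of $v$.

Let $\mathrm{anc}(v)$ be the set of tasks in the window of $v$ from which $v$ is reachable, including $v$. Let $\mathcal U(v)$ be the family of cover sets that contain $\mathrm{anc}(v)$. Since $\mathrm{anc}(v)$ lies in the ball of radius $\lambda$ around $v$, we have $1\le|\mathcal U(v)|\le m$. A cell consists of the tasks with the same pair $(i(v),\mathcal U(v))$, and its level is $m\,i(v)+m-|\mathcal U(v)|$.

Each cell lies within one window and within one cover set, which gives property 1. An edge into a later window raises the level. For an edge $(u,v)$ within a window, $\mathrm{anc}(u)\subseteq\mathrm{anc}(v)$ and hence $\mathcal U(v)\subseteq\mathcal U(u)$. This inclusion is strict if the cells differ, which gives property 2. There are at most $m(4aH+1)\le5amH$ levels. ∎

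The bound for arbitrary graphs cannot be lowered by more than a factor of $O(\sqrt{\log n}\,\log\log n)$.

**Theorem III.9.** For infinitely many $n$, there is a graph with a clocked metric of horizon 1 for which properties 1 and 2 require $\Omega(\log n/\log\log n)$ levels.

*Proof.* Take tasks $(x,i)$ with $x\in\{0,\dots,m^2\}^m$ and $0\le i\le m$, so that $m=\Theta(\log n/\log\log n)$. Join $(x,i)$ to $(x',i+1)$ if $\|x-x'\|_\infty\le1$. Let $t(x,i)=i/m$, and let $\rho$ be the probability that a randomly shifted cubic grid of side $m^2$ separates $x$ from $x'$. This is an average of pseudometrics induced by partitions, and it is at most $1/m$ on edges. So $(\rho,t)$ is a clocked metric.

Suppose that the levels lie in $\{0,\dots,m-1\}$. Color $x$ with the least $i\ge0$ such that $(x,i+1)$ has level at most $i$. By minimality and property 2, both $(x,i)$ and $(x,i+1)$ have level exactly $i$. If neighboring points $x,x'$ both have color $i$, then $(x,i)$ and $(x',i)$ lie in the cell of $(x',i+1)$.

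By the $m$-dimensional Hex theorem [11], every $m$-coloring of the grid has a connected monochromatic set that meets two opposite faces. Hence some cell has $\rho$-diameter 1, contradicting property 1. ∎

### C. Discrete Algorithm

It remains to place the cells on resources without splitting them. We use the rounding theorem of Lenstra, Shmoys, and Tardos [12], together with a sorting device in the style of [13].

**Fact III.10.** Suppose that items are assigned fractionally to bins, that bin $i$ has load at most $B_i$, and that every item with a positive share in bin $i$ has size at most $M_i$. Then one can, in polynomial time, place each item in a bin where it has a positive share, so that bin $i$ has load at most $B_i+M_i$.

**Lemma III.11.** Given a solution of Problem III.4 and a partition into cells of $\rho$-diameter at most $1/4$, we can compute in polynomial time an allocation $r$ that splits no cell and satisfies $\hat d(r)\le288\,T$.

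*Proof.* By (6), it suffices to give every task $v$ a slowdown of at most $288\,\pi(v)$.

*Step 1: from cells to slots.* For a cell $C$, let $y_C$ be the average of the distributions $y(v,\cdot)$ over $v\in C$, and let $v_C$ minimize $\pi$ in $C$. Call a slot $s=(R,k)$ *small* for $C$ if $2^k<|C|/8$, *slow* if $p(s)>8\pi(v_C)$, and *good* if it is neither.

Let $k$ be the largest class with $2^k<|C|/8$, if there is one. For each $v\in C$, constraint (5) gives $|C|\,(Y_k(v)-1/4)\le2^k$, so $Y_k(v)<3/8$. Thus the small slots have mass at most $3/8$ under $y_C$.

By Markov's inequality, the slow slots have mass at most $1/8$ under $y(v_C,\cdot)$. By (4), their mass under $y_C$ is at most $3/8$.

The good slots therefore have mass at least $1/4$. Assign $C$ fractionally to its good slots in proportion to $y_C$. By (3), a slot $s$ of class $k$ receives a load of at most $4\cdot2^kz(s)$.

*Step 2: from slots to bins.* Each slot of the frame forms a bin of its own. For each class $k$, list the other admissible slots of class $k$ by nondecreasing slowdown. Lay them out in this order as consecutive intervals of lengths $z(s)$, filling an interval $[0,Z_k]$. For $j=1,\dots,\lceil Z_k\rceil$, bin $(k,j)$ is the part of this interval that lies in $[j-1,j]$. Spread the load of each slot evenly over its interval. A slot *meets* a bin if they overlap in positive length, and a frame slot meets its own bin.

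A bin of class $k$ has fractional load at most $4\cdot2^k$, made up of cells of size at most $8\cdot2^k$. Fact III.10 places each cell in one bin so that a bin of class $k$ holds at most $12\cdot2^k$ tasks. The bin of a task $v$ is met by a slot that is good for the cell of $v$, and this slot has slowdown at most $8\pi(v)$.

*Step 3: from bins to resources.* Call bin $(k,j)$ *full* if $j\le Z_k$. By (2), the overlap lengths form a fractional matching between the full bins and the resources outside the frame, and it saturates every full bin. Hence we can match each full bin $(k,j)$ to a distinct resource $R$ outside the frame such that $(R,k)$ meets it. We place the bins as follows.

- For $j\ge2$, bin $(k,j)$ goes to the resource $R$ matched to the full bin $(k,j-1)$. Its *host slot* is $(R,k)$.
- Bin $(k,1)$ goes to the resource of a frame slot that dominates the first slot in the list of class $k$. That frame slot is its host slot.
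- The bin of a frame slot goes to the resource of that slot, which is its host slot.

In every case, the slowdown of the host slot is at most that of each slot meeting the bin. It is therefore at most $8\pi(v)$ for each task $v$ in the bin.

A resource outside the frame receives at most one bin, so its slowdown is at most 12 times that of its host slot. The resource of a frame slot of class $k'$ receives its own bin and at most one further bin of each class $k\le k'$. Its load is at most
$$12\Big(2^{k'}+\sum_{k\le k'}2^k\Big)<36\cdot2^{k'}.$$
Hence every task $v$ has slowdown at most $36\cdot8\,\pi(v)=288\,\pi(v)$. ∎

Algorithm 1 combines these steps.

> **Algorithm 1: Task allocation**
>
> 1. Round the speeds and discard resources as in Lemma III.1.
> 2. For each frame from Lemma III.2 and each $H\in\{0,\dots,n-1\}$:
>    - solve Problem III.4, and skip this pair if it is infeasible;
>    - compute cells by Theorem III.6;
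>    - compute a candidate allocation by Lemma III.11.
> 3. Return the candidate of least streaming cost in the original instance.

**Theorem III.12.** Let $G$ be a directed acyclic graph, let the number and speeds of the resources be arbitrary, and let $\alpha$ be as in (7). For every allocation $r^*$, Algorithm 1 has a candidate $r$ with
$$\hat d(r)=O\big(\hat d(r^*)\big)\qquad\text{and}\qquad h(r)\le\alpha\,h(r^*).$$
On $\kappa$-uniform instances, the algorithm returns an $O(\kappa\alpha)$-approximation, and an $O(\kappa)$-approximation if $\beta=0$. It runs in expected polynomial time. For SPD graphs, and for $K_q$-minor-free graphs with $q$ fixed, it is deterministic and needs only linear programming.

*Proof.* Rounding the speeds and applying Lemma III.1 turns $r^*$ into an allocation $r'$ with $\hat d(r')\le6\hat d(r^*)$ and $h(r')\le h(r^*)$. Permuting resources of equal rounded speed changes neither quantity. By Lemmas III.2 and III.5, some iteration therefore has $H\le h(r^*)$ and $T\le12\hat d(r^*)$.

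The candidate $r$ of this iteration satisfies $\hat d(r)\le288\,T$, and restoring the original speeds can only lower this cost. It splits no cell, so $h(r)\le\alpha H$ by Theorem III.6.

Now let the instance be $\kappa$-uniform and let $r^*$ be optimal. Then
$$d(r)\le\kappa\big(O(\hat d(r^*))+\alpha\beta\,h(r^*)\big).$$
Since $\hat d(r^*)+\beta h(r^*)\le2d(r^*)$, both ratios follow.

There are $O(n^5)$ iterations, each taking expected polynomial time. Randomness and semidefiniteness are used only through Fact III.7. ∎

### D. Scheduling and Circuit Clustering

Theorem III.6 does not depend on the streaming cost model, and it applies to two classical problems.

In *scheduling with a uniform communication delay*, the nodes of $G$ are jobs of lengths $w(v)$. They run on $c$ identical machines without preemption or duplication. For each edge $(u,v)$, job $v$ may start only after $u$ ends, and must wait a further $\beta>0$ time units if the two jobs run on different machines. The objective is the makespan.

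**Theorem III.13.** Scheduling with a uniform communication delay has an $O(\alpha)$-approximation in expected polynomial time.

*Proof.* We return the better of two schedules. The first list-schedules whole connected components. If $\mathrm{OPT}<\beta$, an optimal schedule splits no component, and our schedule has makespan at most $2\,\mathrm{OPT}$. Assume $\mathrm{OPT}\ge\beta$ from now on.

Call a job *long* if $w(v)\ge\beta$ and *short* otherwise. By binary search, find a clocked metric with the least horizon $H\ge1$ such that

- $\sum_{u\text{ short}}w(u)(1-\rho(u,v))\le2\beta$ for each short job $v$;
- each long job has distance 1 from all other jobs;
- $t(v)-t(u)\ge w(u)/(2\beta)$ for each edge $(u,v)$ with $u$ long.

To bound $H$, take optimal start times $S(v)$ and let $i(v)=\lfloor S(v)/\beta\rfloor$. Group the short jobs by machine and value of $i$, make each long job a group of its own, and let $\rho$ be induced by this partition. The first two conditions hold. Set $t(v)=2i(v)$ for short jobs and $t(v)=2i(v)+1$ for long jobs.

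An edge $(u,v)$ between different groups either has $i(v)>i(u)$, or leads from a short job to a long job. In both cases the clock gains at least 1, so (1) holds. If $u$ is long, the clock gains at least $2\lfloor w(u)/\beta\rfloor-1\ge w(u)/(2\beta)$. Hence $H\le3\,\mathrm{OPT}/\beta$.

Apply Theorem III.6. Each long job is a cell by itself, and every other cell has total length at most $8\beta/3$. Contracting the cells gives an acyclic graph whose paths have at most $\alpha H+1$ cells.

Along such a path, the clock loses at most 1 within each cell and never decreases on an edge. The edges thus gain at most $H+\alpha H+1$ in total. The long jobs before the last cell therefore have total length $O(\alpha H\beta)$, and a long job in the last cell has length at most $\mathrm{OPT}$. So the path has length $O(\alpha)\,\mathrm{OPT}$, even if we count a delay of $\beta$ on each edge.

Treat each cell as one job, run in topological order, that becomes available $\beta$ time units after its last predecessor ends. Apply list scheduling [14]. Trace back from the last cell to finish, always moving to the predecessor that finishes last. Whenever no cell or delay of this path is in progress, all machines are busy, and this happens for at most $\sum_v w(v)/c\le\mathrm{OPT}$ time. The makespan is $O(\alpha)\,\mathrm{OPT}$. ∎

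In *circuit clustering without replication* [15], [16], the nodes are gates of sizes $w(v)\le M$, to be partitioned into clusters of size at most $M$. Gates and wires have fixed nonnegative delays, and each wire between clusters has an extra delay $\beta$. The objective is the largest delay of a path.

**Theorem III.14.** Circuit clustering without replication has an $O(\alpha)$-approximation in expected polynomial time that respects the capacity $M$.

*Proof.* Find a clocked metric with the least horizon $H$ such that $\sum_u w(u)(1-\rho(u,v))\le M$ for all $v$. An optimal clustering induces a feasible solution, so $\beta H\le\mathrm{OPT}$. If $H=0$, the connected components form an optimal clustering.

Otherwise, Theorem III.6 gives cells of size at most $4M/3$. Split each cell greedily, along a topological order, into pieces of size at most $M$. Two consecutive pieces together exceed $M$, so a cell has at most three pieces. Each visit of a path to a cell thus gains at most two cut edges, and every path has at most $3\alpha H+2$ cut edges in total. The fixed delays on a path sum to at most $\mathrm{OPT}$, which proves the claim. ∎

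## IV. Related Work

The model and the questions addressed here are due to Eidenbenz and Locher [1]. They also solve a continuous problem and round it. Their continuous problem divides the total capacity among the tasks and does not represent communication. Much of the other work on *operator placement* uses different cost models and relies on heuristics or integer programming (e.g., [17]).

The closest work in technique concerns *scheduling with communication delays*. Davies et al. [2] extract a metric from a lifted linear program, observe that dependent jobs with nearby fractional times are close in this metric, and repeatedly cluster short time windows. In our notation, their ratio is $O(\log\beta\cdot\log c)$ for integral job lengths. Inequality (1) is adapted from their approach. Our labels $\lfloor(t\pm f_j)/\lambda\rfloor$ take the place of the repeated clustering, and the negative-type condition accounts for the smaller exponent. Their bound remains better when the delay or the number of machines is small.

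When jobs may be duplicated, Lepère and Rapine [18] achieve a ratio of $O(\log\beta/\log\log\beta)$ for unit jobs. Maiti et al. [19] give polylogarithmic ratios for machines of different speeds. These results do not directly apply to task allocation, where a task occupies its resource permanently and its cost depends on the total load. For non-uniform delays, Guruswami, Ren, and Tang [20] rule out constant ratios unless P = NP. Jansen and Ohnesorge [21] recently derived a statement on layered graphs in the spirit of [4] from the hardness of sparsest cut. We do not rely on their result.

*Circuit clustering* goes back to Lawler, Levitt, and Turner [15]. It can be solved exactly if gates may be replicated [22]. Without replication, Donovan, Mkrtchyan, and Subramani [16] prove hardness results for several variants. We are not aware of an earlier polylogarithmic ratio for general circuits.

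Several of our tools come from *graph partitioning*. Constraint (5) is a variant of the spreading constraints used for balanced partitions [23]. Combining labels from several random sets of the kind in Fact III.7 is standard in constructions of orthogonal separators [8], [24]. Those constructions bound the probability that a given edge or hyperedge is cut. Tilting each boundary by the clock, as diamond tiling does on grids [5], is what gives a bound for all paths at once.

## V. Conclusion

With a uniform transfer cost, task allocation can be approximated within $O(\log^{3/2}n)$ on every topology, and within a constant on SPD and minor-free topologies, for any number of resources of any speeds. With unrestricted transfer costs, such guarantees are NP-hard to achieve even on SPD graphs.

The exact ratio for general topologies remains open. Our hardness result for uniform costs is conditional and excludes only constant ratios, and the best possible factor in the partitioning theorem lies between $\Omega(\log n/\log\log n)$ and $O(\log^{3/2}n)$. We have not optimized the constants, which are large. A further open case is that of networks in which the cost of a hop depends on the two resources involved.
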